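\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\drow}{\stackrel{d}{\longrightarrow}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proofof}[1]{\par\medskip\noindent\textbf{\emph{The proof of #1.}}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}
\journal{ }

\begin{document}

\begin{frontmatter}

\title{A projection proof of asymptotic normality for empirical likelihood weighted quantile regression with nonignorable missing covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Yuan and Dong (2017) on empirical likelihood weighted quantile regression with nonignorable missing covariates. A deterministic inequality compares the weights with a least squares residual, and the limiting distribution is then read off from an orthogonal projection. The proof uses no Lagrange multiplier, no linear expansion of the estimated missingness parameter and no partitioned inverse. We also show that a rate condition used tacitly in the original proof cannot simply be dropped.
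\end{abstract}

\end{frontmatter}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978) estimates conditional quantiles by minimizing a convex loss, and convexity makes its large sample theory brief; see Pollard (1991) and Koenker (2005). The theory becomes longer when the loss carries weights that are themselves estimated, as is common with missing data.

Consider a response $Y$, fully observed covariates $Z$, and covariates $X$ that are recorded only when a binary indicator $\delta$ equals 1. With $W=(1,X^T,Z^T)^T$, the model for the $\tau$-th conditional quantile is
\[
Q_\tau(Y\mid X,Z)=W^T\beta^*,
\]
where $\beta^*$ lies in the interior of a compact set $\Theta\subset R^p$. From $n$ independent subjects, complete-case analysis (CCA) computes
\[
\hat\beta_C=\arg\min_{\beta\in\Theta}\sum_{i=1}^n\delta_i\rho_\tau(Y_i-W_i^T\beta),
\qquad \rho_\tau(u)=u\{\tau-I(u<0)\}.
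\]

For covariates missing at random, Wei et al. (2012) used imputation, Sherwood et al. (2013) used inverse probability weights, and Liu and Yuan (2016) used empirical likelihood weights. Little and Zhang (2011), Bartlett et al. (2014) and Xie and Zhang (2017) studied regression under the nonignorable mechanism $Y\perp\delta\mid X,Z$, for which CCA is valid but discards information. Under this mechanism, Yuan and Dong (2017) introduced an empirical likelihood-based weighted (ELW) estimator of $\beta^*$. Their main result, Theorem 2.2, says that it is asymptotically normal with covariance no larger than that of $\hat\beta_C$. Closely related results are due to Tang and Leng (2012) for quantile regression with auxiliary information, Tan and Peng (2014) for convex M-estimation, and Wang and Peng (2023) for weighted means under estimated constraints.

The usual treatment of such weights, which goes back to Owen (1990), passes through a Lagrange multiplier. Yuan and Dong (2017) import an expansion of the multiplier from Liu and Yuan (2016). They substitute into it the Jacobian of the constraints and an expansion of the estimated missingness parameter, expand the weights in each of two parts of the criterion, and invert a partitioned matrix.

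In this paper, we replace these steps by three observations.
\begin{enumerate}
\item Multiplied by $n$, the weights are close in $R^n$ to the residual from regressing $(1,\dots,1)$ on the constraints. This follows from one inequality for the logarithm, and the argument also shows that the weights exist.
\item By the Cauchy--Schwarz inequality, nonnegative weights at bounded Euclidean distance from $(1,\dots,1)$ affect quantile regression only through its score, however they depend on the data.
\item Once the constraints are made orthogonal to the binomial score, the regression in the first observation is asymptotically block diagonal and the estimated parameters drop out of it.
\end{enumerate}

Several ingredients are borrowed. The asymptotic equivalence of calibration and regression estimators is due to Deville and S\"arndal (1992); see also the Euclidean likelihood in Owen (2001). Duchi et al. (2021) and Namkoong (2026) work directly with the weights, rather than the multiplier, to calibrate confidence intervals. Our inequality is of the kind familiar for Newton steps on self-concordant functions (Nesterov and Nemirovskii, 1994), a notion that Owen (2013) applied to computing empirical likelihood. Orthogonalizing against a score is classical (Pierce, 1982). From Yuan and Dong (2017) we keep the use of convexity and of the identity of Knight (1998), and the influence function we reach is theirs.

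Section 2 defines the estimator and states the theorems. Section 3 examines the condition on the fitted working model, and Section 4 concludes. All proofs are in the Appendix.

\section{The empirical likelihood-based weighted estimator}

Let $\pi_i(\gamma)=\pi(Y_i,Z_i,\gamma)\in(0,1)$ be a model for $P(\delta_i=1\mid Y_i,Z_i)$, and let $\hat\gamma$ maximize
\[
L_B(\gamma)=\sum_{i=1}^n\bigl[\delta_i\log\pi_i(\gamma)+(1-\delta_i)\log\{1-\pi_i(\gamma)\}\bigr].
\]
Let $m_i(\beta,\alpha)=m(Y_i,Z_i,\beta,\alpha)\in R^p$ be a working model for the conditional mean of the complete-case score. It need not be correct. Let $\hat\alpha$ estimate some value $\alpha^*$. With $\theta=(\alpha,\beta,\gamma)$ and a dot for differentiation in the parameter, put
\[
g_{1i}(\theta)=\{\delta_i-\pi_i(\gamma)\}m_i(\beta,\alpha),\qquad
U_i(\gamma)=\frac{\delta_i-\pi_i(\gamma)}{\pi_i(\gamma)\{1-\pi_i(\gamma)\}}\,\dot\pi_i(\gamma),
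\]
and $g_i(\theta)=(g_{1i}(\theta)^T,U_i(\gamma)^T)^T$. An omitted argument means evaluation at $\theta^*=(\alpha^*,\beta^*,\gamma^*)$, and a hat means evaluation at $\hat\theta=(\hat\alpha,\hat\beta_C,\hat\gamma)$.

The weights $\hat p_i$ maximize $\prod_ip_i$ over probability vectors satisfying $\sum_ip_i\hat g_i=0$, and
\[
\hat\beta_{ELW}=\arg\min_{\beta\in\Theta}\sum_{i=1}^n\hat p_i\delta_i\rho_\tau(Y_i-W_i^T\beta).
\]
We show that these weights exist with probability tending to one. When they do not, the estimator may be defined arbitrarily.

Let $F_i$ and $f_i$ be the distribution function and density of $\varepsilon_i=Y_i-W_i^T\beta^*$ given $W_i$. Write $h_{1i}=\delta_iW_i\{I(\varepsilon_i<0)-\tau\}$ for the complete-case score, and set
\begin{gather*}
F_\beta=E\{\delta_if_i(0)W_iW_i^T\},\qquad S_\phi=E(h_{1i}h_{1i}^T),\qquad S_B=E(U_iU_i^T),\\
D_1=E(g_{1i}g_{1i}^T),\quad D_2=E(g_{1i}U_i^T),\quad D_3=E(h_{1i}g_{1i}^T),\quad D_4=E(h_{1i}U_i^T),\\
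V_1=D_3-D_4S_B^{-1}D_2^T,\qquad V_2=D_1-D_2S_B^{-1}D_2^T.
\end{gather*}
The orthogonalized constraint is $h_{2i}(\theta)=g_{1i}(\theta)-D_2S_B^{-1}U_i(\gamma)$. By construction,
\begin{equation}\label{orth}
E(h_{2i}U_i^T)=0,\qquad E(h_{1i}h_{2i}^T)=V_1,\qquad E(h_{2i}h_{2i}^T)=V_2.
\end{equation}

Call a function \emph{dominated} if its supremum norm over a fixed neighborhood of $\theta^*$ is bounded by an integrable variable. The conditions of Yuan and Dong (2017) are the following, where $|\cdot|$ is the Euclidean norm.
\begin{enumerate}
\item[C1] $Q_\tau(Y_i\mid W_i)=W_i^T\beta^*$, and $W_i$ is bounded.
\item[C2] $Y_i$ and $\delta_i$ are independent given $(X_i,Z_i)$.
\item[C3] The matrices $F_\beta$, $S_\phi$ and $S_B$ are positive definite.
\item[C4] $F_i$ has a density $f_i$, with $f_i(0)=F_i'(0)$, that is uniformly bounded away from $0$ and $\infty$ near $0$.
\item[C5] (a) $P(\delta_i=1\mid Y_i,Z_i)=\pi_i(\gamma^*)$. (b) $\pi_i(\gamma^*)\ge c_0>0$. (c) The third partial derivatives of $\pi_i(\gamma)$ exist near $\gamma^*$; they and $|\dot\pi_i(\gamma)|^2$ are dominated.
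\item[C6] The second partial derivatives of $m_i(\beta,\alpha)$ in $\beta$, and those in $\alpha$, exist near $(\beta^*,\alpha^*)$; they and $|m_i(\beta,\alpha)|^2$ are dominated.
\end{enumerate}

Four conventions are implicit in that paper, and we adopt them explicitly.
\begin{enumerate}
\item[(i)] C4 concerns the error $\varepsilon_i$, and the bound stated there ``at 0'' holds on a neighborhood of $0$. This is how the quadratic approximation of the criterion is justified.
\item[(ii)] $V_2$ is invertible, since the theorem contains its inverse.
\item[(iii)] $\hat\gamma$ is consistent, which the local condition C5 cannot ensure. The original proof takes the full linear expansion of $\hat\gamma$ as known.
\item[(iv)] $\hat\alpha-\alpha^*=O_p(n^{-1/2})$. The original text says only ``consistent'', but its proof treats $o_p(1)(\hat\alpha-\alpha^*)$ as $o_p(n^{-1/2})$. Section 3 shows that the theorem is false under consistency alone.
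\end{enumerate}

The first theorem concerns the CCA estimator and comes out of the same argument.

\begin{theorem}\label{cca}
If C1--C4 hold, then $n^{1/2}(\hat\beta_C-\beta^*)\drow N(0,\Sigma_C)$ with $\Sigma_C=F_\beta^{-1}S_\phi F_\beta^{-1}$.
\end{theorem}

The second is the main theorem of Yuan and Dong (2017).

\begin{theorem}\label{main}
If C1--C6 hold, then
\begin{equation}\label{bahadur}
n^{1/2}(\hat\beta_{ELW}-\beta^*)=-F_\beta^{-1}n^{-1/2}\sum_{i=1}^n(h_{1i}-V_1V_2^{-1}h_{2i})+o_p(1),
\end{equation}
and hence $n^{1/2}(\hat\beta_{ELW}-\beta^*)\drow N(0,\Sigma_{ELW})$ with
\[
\Sigma_{ELW}=F_\beta^{-1}(S_\phi-V_1V_2^{-1}V_1^T)F_\beta^{-1}
=\Sigma_C-F_\beta^{-1}V_1V_2^{-1}V_1^TF_\beta^{-1}.
\]
\end{theorem}

In particular, $\Sigma_C-\Sigma_{ELW}$ is nonnegative definite for every working model, and it vanishes exactly when $V_1=0$.

\section{Estimation of the working model}

In this section, we consider what remains true without convention (iv). The result is not used in proving the theorems.

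\begin{proposition}\label{alpha}
Keep the assumptions of Theorem \ref{main}, but let $\hat\alpha$ be merely consistent.
\begin{enumerate}
\item[(a)] If $|\partial m_i/\partial\alpha|^2$ is dominated, the conclusions of Theorem \ref{main} still hold.
\item[(b)] In general they do not: $n^{1/2}(\hat\beta_{ELW}-\beta^*)$ can have a normal limit with nonzero mean.
\end{enumerate}
\end{proposition}

\section{Conclusions}

We have derived the limiting distribution of the ELW estimator by comparing its weights with a least squares residual. The efficiency gain over CCA appears as the part of the complete-case score explained by the orthogonalized constraint. Condition C5(b) and the lower bound in C4 were not needed. Yuan and Dong (2017) also announce semiparametric efficiency; that claim is not part of their Theorem 2.2 and is not treated here.

\section{Appendix}

Sums run over $i=1,\dots,n$, and a bar denotes an average. For a list $x=(x_1,\dots,x_n)$ of scalars or vectors, $\|x\|^2=\sum|x_i|^2$. We write $\one=(1,\dots,1)$. Besides the law of large numbers and the central limit theorem, the proofs of the theorems quote two general results.

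\begin{enumerate}
\item[F1] (Hjort and Pollard, 1993, Basic Corollary; see also Pollard, 1991.) Suppose that random convex functions on $R^p$ satisfy $A_n(\eta)=\eta^T\xi_n+\frac12\eta^TF\eta+o_p(1)$ for each $\eta$, where $\xi_n=O_p(1)$ and $F$ is positive definite. Then any minimizer of $A_n$ equals $-F^{-1}\xi_n+o_p(1)$.
\item[F2] (Newey and McFadden, 1994, Lemma 2.4.) Suppose that $\xi_i(\theta)$ are i.i.d.\ continuous functions on a compact set with $E\sup_\theta|\xi_i(\theta)|<\infty$. Then $E\xi_i(\theta)$ is continuous and $\sup_\theta|\bar\xi(\theta)-E\xi_i(\theta)|=o_p(1)$.
\end{enumerate}

We also use two elementary bounds. Since $x-\log(1+x)=\int_0^xs(1+s)^{-1}ds$,
\begin{equation}\label{log}
x-\log(1+x)\ge\frac{x^2}{2(1+|x|)},\qquad x>-1.
\end{equation}
For i.i.d.\ integrable $\xi_i$ and $c>0$, we have $P(\max_i|\xi_i|>cn)\le c^{-1}E\{|\xi_1|I(|\xi_1|>cn)\}\to0$. Hence
\begin{equation}\label{max}
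\max_i|\xi_i|=o_p(n),\qquad \|\xi\|^2\le\max_i|\xi_i|\sum|\xi_i|=o_p(n^2).
\end{equation}

The first lemma is deterministic and takes the place of the multiplier analysis.

\begin{lemma}\label{weights}
Let $a$ be the orthogonal projection of $\one$ on a subspace $\mathcal G$ of $R^n$, and suppose that $\omega=\|a\|\max_i|a_i|\le1/4$. Then $\prod w_i$ has a unique maximizer $w$ subject to $w_i\ge0$, $\sum w_i=n$ and $w\perp\mathcal G$, and
\[
\|w-(\one-a)\|\le6\omega.
\]
\end{lemma}

\proofof{Lemma \ref{weights}}
The vector $v=\one-a$ is orthogonal to $\mathcal G$ and has entries in $[1/2,3/2]$, so $v/\bar v$ is feasible. By compactness and the strict concavity of the logarithm, there is a unique maximizer $w$, and it is positive. Write $w_i=v_i(1+d_i)$. Comparing $w$ with $v/\bar v$ gives
\[
\sum\log(1+d_i)\ge-n\log\bar v\ge n(1-\bar v)=\sum v_id_i=\sum(1-a_i^2)d_i,
\]
where the last step adds $\sum a_iv_id_i=a^T(w-v)=0$. By (\ref{log}) and the Cauchy--Schwarz inequality,
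\[
\frac{\|d\|^2}{2(1+\|d\|)}\le\sum\{d_i-\log(1+d_i)\}\le\sum a_i^2d_i\le\omega\|d\|.
\]
Thus $\|d\|\le2\omega/(1-2\omega)\le4\omega$, and $\|w-v\|\le\frac32\|d\|\le6\omega$.
\done

The second lemma allows weights that depend on the data in any way.

\begin{lemma}\label{qr}
Assume C1--C4. Let $w_i\ge0$ be random with $\|w-\one\|=O_p(1)$, and let $\hat\beta_w$ minimize $\sum w_i\delta_i\rho_\tau(Y_i-W_i^T\beta)$ over $\Theta$. Then
\[
n^{1/2}(\hat\beta_w-\beta^*)=-F_\beta^{-1}n^{-1/2}\sum w_ih_{1i}+o_p(1).
\]
\end{lemma}

\proofof{Lemma \ref{qr}}
By C1, C2 and C4, $h_{1i}$ is bounded with mean zero. Thus $\xi_n=n^{-1/2}\sum w_ih_{1i}$ satisfies $|\xi_n|\le n^{1/2}|\bar h_1|+n^{-1/2}\|w-\one\|\,\|h_1\|=O_p(1)$. Fix $\eta$ and put $s_i=n^{-1/2}W_i^T\eta$. Integrating the derivative of $\rho_\tau$, as in Knight (1998),
\[
A_n(\eta):=\sum w_i\delta_i\{\rho_\tau(\varepsilon_i-s_i)-\rho_\tau(\varepsilon_i)\}=\eta^T\xi_n+\sum w_iR_i,
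\]
where $R_i=\delta_i\int_0^{s_i}\{I(\varepsilon_i<s)-I(\varepsilon_i<0)\}ds$. By C2, C4 and bounded convergence,
\begin{align*}
nER_i&=E\Bigl[\delta_i\int_0^{W_i^T\eta}n^{1/2}\{F_i(n^{-1/2}s)-F_i(0)\}ds\Bigr]\to\tfrac12\eta^TF_\beta\eta,\\
nER_i^2&\le E\{(W_i^T\eta)^2I(|\varepsilon_i|\le|s_i|)\}\to0.
\end{align*}
The second line gives both $\mathrm{Var}(\sum R_i)\to0$ and $|\sum(w_i-1)R_i|\le\|w-\one\|\,\|R\|=o_p(1)$. So $\sum w_iR_i=\frac12\eta^TF_\beta\eta+o_p(1)$.

The function $A_n$ is convex, piecewise linear and bounded below, so it attains its minimum over $R^p$. By F1, any minimizer equals $-F_\beta^{-1}\xi_n+o_p(1)$. As $\beta^*$ is interior to $\Theta$, the vector $n^{1/2}(\hat\beta_w-\beta^*)$ is such a minimizer with probability tending to one.
\done

\proofof{Theorem \ref{cca}}
Take $w=\one$ in Lemma \ref{qr} and apply the central limit theorem.
\done

It remains to control the effect of $\hat\theta$ on the constraints. Define
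\[
\kappa_i=\frac{\delta_i-\pi_i}{\pi_i(1-\pi_i)},\quad
\ell_i=\kappa_i(\hat\pi_i-\pi_i),\quad
b_i(\theta)=\begin{pmatrix}\pi_i(\gamma)\{1-\pi_i(\gamma)\}m_i(\beta,\alpha)\\ \dot\pi_i(\gamma)\end{pmatrix}.
\]
Given $(Y_i,Z_i)$, the variable $\kappa_i$ has mean $0$ and $|\kappa_i|$ has mean $2$. The quantity $1+\ell_i$ is a likelihood ratio: it equals $\hat\pi_i/\pi_i$ if $\delta_i=1$, and $(1-\hat\pi_i)/(1-\pi_i)$ if $\delta_i=0$. Checking these two cases gives
\begin{equation}\label{identity}
g_i=\kappa_ib_i,\qquad(1+\ell_i)\hat g_i=\kappa_i\hat b_i.
\end{equation}
In particular, $g_i$ has mean zero. It is square integrable by C3 and C6.

The next lemma records routine regularity facts of the kind that the original proof takes as known. We verify them because C5 and C6 are not the textbook hypotheses for them. Let $t=\hat\gamma-\gamma^*$.

\begin{lemma}\label{regular}
Assume C1--C6.
\begin{enumerate}
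\item[(a)] On some closed ball $\mathcal B$ about $\theta^*$, the function $b_i(\theta)$ is continuously differentiable, $K_i=|\kappa_i|\sup_{\mathcal B}|\dot b_i(\theta)|$ is integrable, and $\sup_{\mathcal B}|\sum\kappa_i\dot b_i(\theta)|=o_p(n)$.
\item[(b)] $|\ell_i-U_i^Tt|\le K_i|t|^2$ for all $i$ with probability tending to one, and $t=O_p(n^{-1/2})$.
\end{enumerate}
\end{lemma}

\proofof{Lemma \ref{regular}}
(a) Let $\psi$ be a component of $m_i(\cdot)$ or $\dot\pi_i(\cdot)$. Near $\theta^*$, both $|\psi|$ and each $|\partial_j^2\psi|$ are at most an integrable $M_i$. With $\iota_j$ the $j$th unit vector and $s>0$ small,
\[
\bigl|\partial_j\psi(\theta)-\{\psi(\theta+s\iota_j)-\psi(\theta)\}/s\bigr|\le sM_i/2.
\]
Fixing $s$ shows that $\partial_j\psi$ is dominated, so $\psi$ is Lipschitz. Letting $s\to0$ shows that $\partial_j\psi$ is a uniform limit of continuous functions. By the product rule and $|m_i||\dot\pi_i|\le|m_i|^2+|\dot\pi_i|^2$, the derivative $\dot b_i(\theta)$ is continuous and dominated. The conditional moments of $\kappa_i$ and F2 give the rest.

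(b) Since $\ddot\pi_i$ is a block of $\dot b_i$, Taylor's formula and (a) give the first claim, and also $\sum\ell_i=t^T\sum U_i+o_p(n)|t|^2$. As $\sum\log(1+\ell_i)=L_B(\hat\gamma)-L_B(\gamma^*)\ge0$, inequality (\ref{log}) yields
\[
\sum\frac{\ell_i^2}{2(1+|\ell_i|)}\le\sum\ell_i=O_p(n^{1/2})|t|+o_p(n)|t|^2.
\]
Choose $C$ so large that $S=E\{U_iU_i^TI(|U_i|+K_i\le C)\}$ is positive definite, and keep on the left only the terms with $|U_i|+K_i\le C$. These equal $\frac12(U_i^Tt)^2+O(|t|^3)$ uniformly, so their sum is $\frac n2t^TSt+o_p(n)|t|^2$. Hence $t=O_p(n^{-1/2})$.
\done

\begin{lemma}\label{plug}
Under C1--C6, $\|\hat g-g\|=o_p(n^{1/2})$ and $\sum\hat h_{2i}=\sum h_{2i}+o_p(n^{1/2})$.
\end{lemma}

\proofof{Lemma \ref{plug}}
We have $\hat\theta-\theta^*=O_p(n^{-1/2})$ by (iv), Theorem \ref{cca} and Lemma \ref{regular}(b), and $\|K\|=o_p(n)$ by (\ref{max}). Put $e_i=\kappa_i(\hat b_i-b_i)$. Lemma \ref{regular} and the mean value inequality give
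\[
\sum e_i=o_p(n^{1/2}),\qquad\|e\|=o_p(n^{1/2}),\qquad\sum(\ell_i-U_i^Tt)^2=o_p(1).
\]
The last relation and (\ref{max}), applied to $|U_i|^2$, show that $\|\ell\|=O_p(1)$ and $\max_i|\ell_i|=o_p(1)$. By (\ref{identity}),
\[
\hat g_i-g_i=\frac{e_i-\ell_ig_i}{1+\ell_i}=e_i-\ell_i\hat g_i.
\]
The middle expression proves the first claim. For the second, multiply the last expression by $(I_p,\,-D_2S_B^{-1})$, sum, and use the Cauchy--Schwarz inequality:
\[
\sum(\hat h_{2i}-h_{2i})=-\sum\ell_i\hat h_{2i}+o_p(n^{1/2})=-\Bigl(\sum h_{2i}U_i^T\Bigr)t+o_p(n^{1/2}).
\]
The sum in parentheses is $o_p(n)$ by (\ref{orth}).
\done

\proofof{Theorem \ref{main}}
Let $G_i=(h_{2i}^T,U_i^T)^T$. Since $\hat G_i$ is a fixed invertible linear transform of $\hat g_i$, the constraint on $w=n\hat p$ is $w\perp\mathcal G$, where $\mathcal G$ is the column space of the matrix with rows $\hat G_i^T$. With probability tending to one, $\sum\hat U_i=\dot L_B(\hat\gamma)=0$. By Lemma \ref{plug} and (\ref{orth}), therefore,
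\[
\frac1n\sum\hat G_i\hat G_i^T=\begin{pmatrix}V_2&0\\0&S_B\end{pmatrix}+o_p(1),\qquad
\frac1n\sum\hat G_i=\begin{pmatrix}\bar h_2\\0\end{pmatrix}+o_p(n^{-1/2}),
\]
where $\bar h_2=O_p(n^{-1/2})$. The projection of $\one$ on $\mathcal G$ has entries $a_i=\hat G_i^T(\sum_j\hat G_j\hat G_j^T)^{-1}\sum_j\hat G_j$. As $\|\hat G-G\|=o_p(n^{1/2})$ and $\|G\|=O_p(n^{1/2})$, it follows that
\[
\|a-a^0\|=o_p(1),\qquad\text{where }a_i^0=h_{2i}^TV_2^{-1}\bar h_2.
\]
Now $\|a^0\|=O_p(1)$, and $\max_i|a_i^0|=o_p(1)$ by (\ref{max}). The same then holds for $a$, so $\omega=o_p(1)$. By Lemma \ref{weights}, the weights exist with probability tending to one and
\[
\|w-(\one-a^0)\|=o_p(1).
\]
In particular Lemma \ref{qr} applies. By the Cauchy--Schwarz inequality and (\ref{orth}),
\[
n^{-1/2}\sum w_ih_{1i}=n^{-1/2}\sum(1-a_i^0)h_{1i}+o_p(1)=n^{1/2}(\bar h_1-V_1V_2^{-1}\bar h_2)+o_p(1),
\]
which proves (\ref{bahadur}). Again by (\ref{orth}), $h_{1i}-V_1V_2^{-1}h_{2i}$ is the residual from projecting $h_{1i}$ on $h_{2i}$. It has mean zero and covariance $S_\phi-V_1V_2^{-1}V_1^T$, so the central limit theorem gives the stated limit.
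\done

\proofof{Proposition \ref{alpha}}
Put
\[
\Delta_i(\theta)=g_{1i}(\alpha,\beta,\gamma)-g_{1i}(\alpha^*,\beta,\gamma),\qquad
T_n(\alpha)=n^{-1/2}\sum\Delta_i(\alpha,\beta^*,\gamma^*).
\]
By C6 and the proof of Lemma \ref{regular}(a), both $|\Delta_i(\theta)|^2$ and the derivative of $\Delta_i(\theta)$ in $(\beta,\gamma)$ are continuous and dominated. Both vanish when $\alpha=\alpha^*$. Since $\hat\beta_C$ and $\hat\gamma$ are root-$n$ consistent, F2 and the mean value inequality give
\[
\|\hat\Delta\|=o_p(n^{1/2}),\qquad n^{-1/2}\sum\hat\Delta_i=T_n(\hat\alpha)+o_p(1).
\]
Apply Lemma \ref{plug} with $\alpha^*$ in place of $\hat\alpha$, and then add $\hat\Delta_i$. The first claim of that lemma persists, and the second gains the term $n^{1/2}T_n(\hat\alpha)$. Whenever $T_n(\hat\alpha)=O_p(1)$, the proof of Theorem \ref{main} thus applies with $\bar h_2+n^{-1/2}T_n(\hat\alpha)$ in place of $\bar h_2$. The right side of (\ref{bahadur}) then gains the term
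\begin{equation}\label{shift}
F_\beta^{-1}V_1V_2^{-1}T_n(\hat\alpha).
\end{equation}

(a) The functions $(\delta_i-\pi_i)m_i(\beta^*,\alpha)$ have mean zero and, on a ball about $\alpha^*$, are Lipschitz in $\alpha$ with a square integrable constant. The empirical process of such a family changes by $o_p(1)$ when $\alpha^*$ is replaced by a consistent estimator (van der Vaart, 1998, Example 19.7 and Lemma 19.24). So $T_n(\hat\alpha)=o_p(1)$.

(b) Let $\delta,X,Z,Y$ be independent, with $P(\delta=1)=1/2$, with $X$ and $Z$ uniform on $(0,1)$, and with $Y$ uniform on $(-\tau,1-\tau)$. Take $\pi(Y,Z,\gamma)=\gamma$ and $m^0=(Y,Y^2,Y^3)^T$. Then $\beta^*=0$ and C1--C5 hold. For the working model $m^0$, the matrix $V_2=\mathrm{Var}(m^0)/4$ is invertible, and the first entry of $V_1$ is $\mathrm{Cov}\{I(Y<0),Y\}/4\ne0$. Fix $u$ with $V_1V_2^{-1}u\ne0$.

For each $k\ge1$, choose $J_k$ so that the maximum of $J_k$ independent $N(0,4^{-k-1})$ variables exceeds $1$ with probability at least $1-1/k$. Take smooth functions $\chi_{kj}:R\to[0,1]$, $j\le J_k$, that attain the value $1$ and have disjoint supports in $(2^{-k},2^{1-k})$. Let $B_k\ge1$ bound their second derivatives in absolute value. Take disjoint intervals $\mathcal I_k\subset(-\tau,1-\tau)$ of lengths $4^{-k}B_k^{-2}$, and let $r_{kj}$ be the $j$th Rademacher function on $\mathcal I_k$, extended by zero. Set $\alpha^*=0$ and
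\[
m(Y,Z,\beta,\alpha)=m^0+u\sum_{k\ge1}\sum_{j\le J_k}B_kr_{kj}(Y)\chi_{kj}(\alpha).
\]
This equals $m^0$ at $\alpha^*$. For $Y\in\mathcal I_k$, the square of the double sum and its second derivative in $\alpha$ are bounded by $B_k^2$. Since $\sum_kB_k^2P(Y\in\mathcal I_k)<\infty$, C6 holds.

Here $T_n(\alpha)$ is $u$ times a continuous scalar function that vanishes at $0$. For fixed $k$, the values of this function at points where $\chi_{k1},\dots,\chi_{kJ_k}$ equal $1$ converge jointly to independent $N(0,4^{-k-1})$ variables. Let $\hat\alpha$ be the least $\alpha\ge0$ with $T_n(\alpha)=u$, or $0$ if there is none. By the intermediate value theorem,
\[
\liminf_{n\to\infty}P\{T_n(\hat\alpha)=u,\ \hat\alpha<2^{1-k}\}\ge1-1/k\qquad\text{for every }k.
\]
So $\hat\alpha$ is consistent, and by (\ref{shift}) the limit of $n^{1/2}(\hat\beta_{ELW}-\beta^*)$ is normal with mean $F_\beta^{-1}V_1V_2^{-1}u\ne0$.
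\done

\end{document}
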